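# Exact and Efficient Confidence Bands for Demand in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a nonlinear demand function when prices and customer contexts are generated by unknown adaptive rules. We construct one de-biased estimator whose point-wise intervals and location-dependent uniform bands all have asymptotically exact coverage, with no stability condition on the design. We also determine the exact cost of this guarantee. Suppose that the eigenvalues of the per-period information vary within a factor $R$. For any chosen $\beta\in[0,1]$, the estimator inflates the Wald variance by at most $R^{1-\beta}$ when the information rate settles, and by at most $R^{1+\beta}$ in all cases. In particular, $\beta=1$ is fully efficient on settled data. Conversely, in dimension at least two, the product of these two factors is at least $R^2$ for every estimator with normal $t$-statistics in all directions and a consistent covariance estimate.

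## 1. Introduction

Sales records produced by a pricing algorithm are not an independent sample. Each price reacts to earlier sales, and the mix of arriving customers may react as well. The seller still needs to know how well these records determine the demand curve, often at prices and customer types chosen after seeing the data.

We work in the model of Wang, Chen, Chang and Ge (2020). In period $t=1,\dots,T$, a customer with context $x_t$ is offered a price $p_t$. Writing $z_t=(p_t,x_t)$, the demand is
$$
d_t=f(z_t;\theta_0)+\xi_t,
$$
where $f$ is known, $\theta_0\in\mathbb R^d$ is unknown, and $\xi_t$ is conditionally centered. Both components of $z_t$ may depend on the whole history, through rules that the analyst does not know.

Wang et al. correct a pilot estimate by a weighted sum of residuals. Their main theorem states that the corrected estimate $\hat\theta^{\mathsf d}$ satisfies
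$$
\hat V^{-1/2}(\hat\theta^{\mathsf d}-\theta_0)\overset d\to\mathcal N(0,I) \tag{1}
$$
for a data-dependent matrix $\hat V$. From this they derive point-wise intervals and a uniform band of constant width. They ask whether an exact uniform band can have a width that depends on the price and context.

### 1.1 Our contribution: exact simultaneous inference at the least possible cost

1. **A stronger normal limit.** We prove (1) with a matrix $\hat V$ that is, up to a scalar, asymptotically independent of the normalized error (Theorem 1). This property is what allows one estimator to serve all prices and contexts. The information need not stabilize or grow linearly.

2. **Efficiency.** Under the excitation condition of Wang et al., our intervals have length of order $T^{-1/2}$. Theirs can have length of order $T^{-\upsilon/2}$, where $\upsilon<1$ is their tuning exponent. If the information rate settles, even to a random limit, our estimator with $\beta=1$ attains the Wald variance.

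3. **Location-dependent bands.** We obtain exact uniform bands whose width is proportional to the local standard error (Theorem 2). This answers their question.

4. **The exact efficiency frontier.** The inflation factors $(R^{1-\beta},R^{1+\beta})$ cannot be improved (Theorem 3). The reason is a rigidity property: once an exact estimator has used any part of the data, later changes in the design can rescale its covariance but cannot change its shape.

### 1.2 Related works

Wald intervals are valid when the design is stable (Lai and Wei 1982), or stable in the direction of interest (Shen et al. 2026). The closest works that allow unstable designs and unknown policies concern linear models. Deshpande et al. (2018) introduced the weighted residual correction, and Khamaru et al. (2025) and Ying et al. (2023) refined it.

The latter two papers need much less excitation than our variance bounds do. However, their variances for unstable designs exceed the least-squares variance by a diverging factor. Khamaru et al. run a separate procedure for each direction. Ying et al. leave open both nonlinear models and the comparison with the best possible variance for $d>1$.

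A second line of work stabilizes variances using a batch structure (Zhang et al. 2020) or known assignment probabilities (Hadad et al. 2021, Bibaut et al. 2021, Zhang et al. 2021, Leiner et al. 2026). Some of these papers allow misspecified models, which we do not. We require neither batches nor assignment probabilities. We know of no earlier exact, efficient uniform band for unknown unstable designs, and of no earlier version of the frontier. Chen and Andrews (2023) prove a related impossibility result for the stronger requirement of conditional coverage.

Several of our tools are borrowed. Weighting blocks by the square root of their information follows the variance stabilization literature. Our recursion is a least-mean-squares update, and its analysis is a matrix form of the energy inequalities of Hassibi et al. (1996). Completing a martingale to a fixed variance is a classical device; see Bolthausen (1982). The band has the sup-$t$ form discussed by Montiel Olea and Plagborg-Møller (2019). The lower bound combines a Cramér–Rao argument with a converse use of the conditional error idea of Proschan and Hunsberger (1995).

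### 1.3 Notations and paper organization

We write $\|\cdot\|$ for Euclidean and operator norms and $\preceq$ for the positive semidefinite order. Matrix powers are symmetric. The dimension is fixed, and $C$ denotes constants depending only on the assumed bounds. The policy, the context process and $\theta_0$ may change with $T$. Our limits are therefore uniform over any class on which the assumptions hold uniformly.

Sec. 2 lists the assumptions, and Sec. 3 describes the limitations of the earlier construction. Sec. 4 gives the algorithm and the three theorems, and Sec. 5 concludes. Remaining proofs follow the references.

## 2. Models and Assumptions

Let $\mathcal F_{t-1}$ contain all earlier data together with $z_t$. Set
$$
\ell=\lfloor\sqrt T\rfloor,\qquad n=\lfloor (T-T/\log T)/\ell\rfloor,\qquad N=n\ell,\qquad m=T-N.
$$
Block $0$ consists of the first $m\sim T/\log T$ periods. The other $N$ periods form blocks $1,\dots,n$ of length $\ell$. The blocks are only a device of the analyst, and the policy may adapt in every period.

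### 2.1 Assumptions on the demand model and the noise

**(A)** The parameter set $\Theta\ni\theta_0$ is compact and convex. The gradient $\nabla f=\nabla_\theta f$ and a known function $\nu(z;\theta)$ are bounded, continuous, and Lipschitz in $\theta$ uniformly in $z$. Moreover, $\nu$ is bounded below by a positive constant.

**(B)** $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\nu(z_t;\theta_0)^2$ and $\mathbb E[|\xi_t|^3\mid\mathcal F_{t-1}]\le C$.

Assumption (A) is a uniform version of the smoothness conditions used by Wang et al. It covers linear and logistic demand with bounded continuous features. Assumption (B) replaces their bounded noise by a third moment. We write
$$
g(z;\theta)=\frac{\nabla f(z;\theta)}{\nu(z;\theta)},\qquad e_t=\frac{\xi_t}{\nu(z_t;\theta_0)},
$$
and fix a constant $L\ge\sup_{z,\theta}\|g(z;\theta)\|^2$.

### 2.2 Assumptions on the pilot estimates

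**(C)** There are estimates $\hat\theta^{\mathsf b},\hat\theta^{\mathsf p}\in\Theta$, computed from block $0$ and from all the data respectively, whose errors are $o_P(T^{-1/4})$.

Lemma 3 gives sufficient conditions.

### 2.3 Assumptions on the pricing model

Let $Y_k$ and $\Gamma_k$ be the averages of $g(z_t;\theta)g(z_t;\theta)^\top$ over block $k$, at $\theta=\hat\theta^{\mathsf b}$ and $\theta=\theta_0$ respectively. For coverage, the only further requirement is the following.

**(D)** With probability tending to one, at least one of $Y_1,\dots,Y_n$ is nonsingular.

To compare variances we use a stronger condition.

**(D+)** For constants $0<\kappa_-\le\kappa_+$, all eigenvalues of $\Gamma_0,\dots,\Gamma_n$ lie in $[\kappa_--o_P(1),\,\kappa_++o_P(1)]$, uniformly over blocks.

We put $R=\kappa_+/\kappa_-$. The algorithm does not use these constants. Our benchmark is the Wald covariance
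$$
V^{\mathsf W}=\Big(\sum_{t=1}^Tg(z_t;\theta_0)g(z_t;\theta_0)^\top\Big)^{-1},
$$
which is the inverse Fisher information in the Gaussian linear and logistic models.

The design is called *settled* if
$$
\frac1n\sum_{k=1}^n\|\Gamma_k-\Gamma_0\|\overset p\to0.
$$
Examples are stationary ergodic designs, and runs along which the conditional per-period information converges almost surely, possibly to a random matrix.

## 3. Limitation of the Existing De-biased Intervals

**Non-anticipating weights do not ensure normality.** Take $d=1$, $f(z;\theta)=\theta$, independent symmetric signs $\xi_t$, and $T$ divisible by four. Give weight $1/T$ to each period in the first half. If the first-half noise sum is positive, keep this weight to the end. Otherwise use $2/T$ in the third quarter and $0$ in the fourth.

These weights are non-anticipating, sum to one, and have a vanishing sum of cubes. With the sample mean as pilot, they satisfy all hypotheses of Theorem 1 in the arXiv version of Wang et al. Yet the studentized error converges in law to
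$$
\frac{Z_1+Z_2}{\sqrt2}\,\mathbf 1\{Z_1>0\}+\frac{Z_1+\sqrt2Z_2}{\sqrt3}\,\mathbf 1\{Z_1\le0\},
$$
where $Z_1,Z_2$ are independent standard normals. Its mean is $(2\pi)^{-1/2}(2^{-1/2}-3^{-1/2})\ne0$. That theorem thus needs an additional condition on the variance, and we do not use it.

**Most of the sample can be discarded.** In the same model, their whitening procedure gives weight $T^{-\upsilon}$ to about $T^\upsilon$ initial periods and weight zero to the rest. The resulting variance is of order $T^{-\upsilon}$.

**A normal vector does not ensure normal $t$-statistics.** The $t$-statistic in direction $v$ is the inner product of the vector in (1) with $\hat V^{1/2}v/\|\hat V^{1/2}v\|$. The two factors may be dependent, as Khamaru et al. (2025, Sec. 3.2) point out. The same difficulty affects the critical value of a uniform band.

## 4. Main Algorithm and Analysis

Our procedure fixes the shape of the covariance from block $0$ and lets its scale follow the rest of the data. Unmarked sums over $t$ run over $m<t\le T$.

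> **Algorithm 1: confidence intervals and bands, with parameter $\beta\in[0,1]$.**
>
> 1. Compute the pilots, the vectors $g_t=g(z_t;\hat\theta^{\mathsf b})$, and $Y_0,\dots,Y_n$.
> 2. Set $A=Y_0^\beta$, or $A=I$ if $Y_0$ is singular. Put
> $$c_k=\lambda_{\min}(A^{-1/2}Y_kA^{-1/2})^{1/2},\qquad \bar c=\frac1n\sum_{k=1}^nc_k,\qquad \hat V=(N\bar c^{\,2}A)^{-1}.$$
> 3. Obtain weights $w_t\in\mathbb R^d$ from Algorithm 2, and set $D=I-\sum_tw_tw_t^\top$.
> 4. Draw an independent $\zeta\sim\mathcal N(0,I)$ and compute
> $$\hat\theta^{\mathsf d}=\hat\theta^{\mathsf p}+\hat V^{1/2}\Big(\sum_tw_t\,\frac{d_t-f(z_t;\hat\theta^{\mathsf p})}{\nu(z_t;\hat\theta^{\mathsf b})}+D^{1/2}\zeta\Big).$$
> 5. With $v(z)=\nabla f(z;\hat\theta^{\mathsf b})$, set
> $$\hat f(z)=f(z;\hat\theta^{\mathsf p})+v(z)^\top(\hat\theta^{\mathsf d}-\hat\theta^{\mathsf p}),\qquad \hat\sigma(z)=\|\hat V^{1/2}v(z)\|.$$
> 6. For a set $\mathcal Z_0$ of price–context pairs, let $q_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
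> $$\sup_{z\in\mathcal Z_0}|v(z)^\top\hat V^{1/2}\zeta'|/\hat\sigma(z),\qquad\zeta'\sim\mathcal N(0,I).$$
> Report $\hat f(z)\pm q_\alpha\hat\sigma(z)$ for $z\in\mathcal Z_0$.

The output may be defined arbitrarily when $\bar c=0$, an event whose probability vanishes by (D).

### 4.1 Analysis of the de-biased estimator

Lemma 4 shows that on every sample path the weights have three properties:

- **(W1)** $w_t$ is $\mathcal F_{t-1}$-measurable.
- **(W2)** $\sum_tw_tw_t^\top\preceq I$ and $\max_t\|w_t\|^2\le1/\ell$.
- **(W3)** $\|\sum_tw_tg_t^\top-\sqrt N\,\bar cA^{1/2}\|\le\sqrt{L\ell}$.

Note that $\sqrt N\,\bar cA^{1/2}=\hat V^{-1/2}$. Define the variance term
$$
Z=\sum_tw_te_t+D^{1/2}\zeta.
$$

**Lemma 1.** *Under (A)–(D), $\hat V^{-1/2}(\hat\theta^{\mathsf d}-\theta_0)=Z+o_P(1)$.*

*Proof.* Put $\delta=\hat\theta^{\mathsf p}-\theta_0$ and $\delta_{\mathsf b}=\hat\theta^{\mathsf b}-\theta_0$. By (A), the standardized residual in Step 4 equals
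$$
(1+\epsilon_t)e_t-g_t^\top\delta+r_t,
$$
where $\epsilon_t=\nu(z_t;\theta_0)/\nu(z_t;\hat\theta^{\mathsf b})-1$ is $\mathcal F_{t-1}$-measurable and
$$
|\epsilon_t|\le C\|\delta_{\mathsf b}\|,\qquad |r_t|\le C\|\delta\|(\|\delta\|+\|\delta_{\mathsf b}\|).
$$
Hence
$$
\hat V^{-1/2}(\hat\theta^{\mathsf d}-\theta_0)-Z=\Big(\hat V^{-1/2}-\sum_tw_tg_t^\top\Big)\delta+\sum_tw_tr_t+\sum_tw_t\epsilon_te_t.
$$
By (W3), the first term has norm at most $\sqrt{L\ell}\,\|\delta\|$. By (W2), the second has norm at most $\sqrt N\max_t|r_t|$. The third is a martingale sum whose second moment given $\mathcal F_m$ is at most $C\|\delta_{\mathsf b}\|^2$. All three are $o_P(1)$ by (C). $\square$

**Lemma 2.** *Under (A) and (B), for every $\mathcal F_m$-measurable vector $a$, almost surely,*
$$
\big|\mathbb E[e^{ia^\top Z}\mid\mathcal F_m]-e^{-\|a\|^2/2}\big|\le C\|a\|^3T^{-1/4}. \tag{2}
$$

This bound holds for every policy and involves no excitation constant. Its proof is deferred.

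**Theorem 1.** *Assume (A)–(D), and let $\beta\in[0,1]$.*

*(a) The limit (1) holds. Moreover, for every nonzero $\mathcal F_m$-measurable vector $v$,*
$$
\frac{v^\top(\hat\theta^{\mathsf d}-\theta_0)}{\sqrt{v^\top\hat Vv}}\overset d\to\mathcal N(0,1).
$$

*(b) Under (D+),*
$$
\hat V\preceq(R^{1+\beta}+o_P(1))\,V^{\mathsf W}.
$$
*If the design is also settled, then*
$$
\hat V\preceq(R^{1-\beta}+o_P(1))\,V^{\mathsf W}.
$$

*(c) If (D+) holds, the design is settled and $\beta=1$, then $T(\hat V-V^{\mathsf W})\overset p\to0$ and*
$$
\hat\theta^{\mathsf d}-\theta_0=V^{\mathsf W}\sum_{t=1}^Tg(z_t;\theta_0)e_t+o_P(T^{-1/2}).
$$

In the Gaussian linear and logistic models, the expansion in (c) is that of the maximum likelihood estimator. In particular, the auxiliary draw $\zeta$ has no first-order effect in (c).

*Proof.* (a) Lemmas 1 and 2 give (1) by Lévy's continuity theorem. The $t$-statistic equals $a^\top Z+o_P(1)$, where
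$$
a=\frac{\hat V^{1/2}v}{\|\hat V^{1/2}v\|}=\frac{A^{-1/2}v}{\|A^{-1/2}v\|}. \tag{3}
$$
The scale $\bar c$, which may depend on $Z$, has cancelled. Thus $a$ is an $\mathcal F_m$-measurable unit vector, and (2) applies to all its multiples.

(b) By (A) and (C), $\max_k\|Y_k-\Gamma_k\|=o_P(1)$. Up to $o_P(1)$ terms, (D+) gives
$$
\bar c^{\,2}\ge\kappa_-/\kappa_+^\beta,\qquad A^{-1}\preceq\kappa_-^{-\beta}I,\qquad TV^{\mathsf W}\succeq\kappa_+^{-1}I.
$$
Since $N/T\to1$, the first bound follows. On a settled design,
$$
\bar c^{\,2}=\lambda_{\min}(Y_0)^{1-\beta}+o_P(1),\qquad TV^{\mathsf W}=Y_0^{-1}+o_P(1).
$$
The second bound then follows from $Y_0^{-\beta}\preceq\lambda_{\max}(Y_0)^{1-\beta}Y_0^{-1}$.

(c) Now $\bar c\overset p\to1$, and $A=Y_0$ with probability tending to one. This proves the covariance claim. Put $u_t=N^{-1/2}A^{-1/2}g_t$. Because the design is settled, $\sum_tu_tu_t^\top\overset p\to I$. By (W3), $\sum_tw_tu_t^\top\overset p\to I$. Therefore
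$$
D+\sum_t(w_t-u_t)(w_t-u_t)^\top\overset p\to0.
$$
Both summands are positive semidefinite, so both vanish in probability. By Lenglart's inequality, a martingale whose predictable quadratic variation vanishes in probability is $o_P(1)$. Hence $Z=\sum_tu_te_t+o_P(1)$, and Lemma 1 gives
$$
\hat\theta^{\mathsf d}-\theta_0=V^{\mathsf W}\sum_tg_te_t+o_P(T^{-1/2}).
$$
Replacing $g_t$ by $g(z_t;\theta_0)$ changes the sum by $O_P(\sqrt T\|\delta_{\mathsf b}\|)$. Adding block $0$ changes it by $O_P(\sqrt m)$. Both changes are $o_P(\sqrt T)$. $\square$

### 4.2 Analysis of the pilot estimates

Let $\mathcal H_{t-1}$ be the history before $z_t$ is generated. Part (i) below restates the risk and excitation conditions of Wang et al. Part (ii) shows that (C) also holds with far less than linear information growth.

**Lemma 3.** *Assume (A) and (B).*

*(i) Let the pilots minimize the empirical risk $\sum_t\rho(d_t,z_t;\theta)$ over $\Theta$, on their respective samples. Suppose that $\nabla^2\rho$ is uniformly bounded and Lipschitz in $\theta$. Suppose that $\nabla\rho(d_t,z_t;\theta_0)$ has conditional mean zero and bounded second moment. Suppose also that, for some $\kappa_0>0$ and all $t,\theta$,*
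$$
\mathbb E[\nabla^2\rho(d_t,z_t;\theta)\mid\mathcal H_{t-1}]\succeq\kappa_0I,\qquad
\mathbb E[(\nabla f\nabla f^\top)(z_t;\theta_0)\mid\mathcal H_{t-1}]\succeq\kappa_0I.
$$
*Then (C), (D) and (D+) hold. One can take for $\kappa_\pm$ any positive bounds on the eigenvalues of $\mathbb E[(gg^\top)(z_t;\theta_0)\mid\mathcal H_{t-1}]$.*

*(ii) Let the noise be conditionally sub-Gaussian with a fixed variance proxy. Suppose that, with probability tending to one,*
$$
\sum_{t\le m}\big(f(z_t;\theta)-f(z_t;\theta_0)\big)^2\ge\Lambda_T\|\theta-\theta_0\|^2\quad\text{for all }\theta\in\Theta,
$$
*where $\Lambda_T/(\sqrt T\log T)\to\infty$. Then the least-squares pilots satisfy (C).*

### 4.3 The whitening procedure

If $Y_k$ were known at the start of block $k$, we could multiply the vectors $g_t$ in that block by $c_kA^{1/2}Y_k^{-1}$. That choice violates (W1). Instead, we add the target $c_kA^{1/2}$ after the block has ended, and carry the unmet part forward. The procedure of Wang et al., by contrast, posts its entire target at the outset and exhausts it early.

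> **Algorithm 2: whitening.** Set $W_1=0\in\mathbb R^{d\times d}$. For $k=1,\dots,n$:
>
> 1. For each $t$ in block $k$, set $w_t=N^{-1/2}W_kg_t$.
> 2. Update $W_{k+1}=W_k+L^{-1}(c_kA^{1/2}-W_kY_k)$.

**Lemma 4.** *The weights satisfy (W1)–(W3) for every data sequence.*

*Proof.* The matrix $W_k$ depends only on blocks $0,\dots,k-1$, which gives (W1).

Let $U_k=c_kA^{1/2}Y_k^{-1}$ if $c_k>0$, and $U_k=0$ otherwise. By the definition of $c_k$,
$$
U_kY_k=c_kA^{1/2},\qquad U_kY_kU_k^\top\preceq I.
$$
With $E_k=U_k-W_k$, the update reads $W_{k+1}=W_k+E_kY_k/L$. Since $Y_k^2\preceq LY_k$,
$$
\begin{aligned}
L(W_{k+1}W_{k+1}^\top-W_kW_k^\top)
&\preceq E_kY_kW_k^\top+W_kY_kE_k^\top+E_kY_kE_k^\top\\
&=U_kY_kU_k^\top-W_kY_kW_k^\top.
\end{aligned}
$$
Summing over blocks gives, for each $k\le n$,
$$
LW_{k+1}W_{k+1}^\top+\sum_{j=1}^kW_jY_jW_j^\top\preceq kI.
$$
It follows that $\sum_tw_tw_t^\top=n^{-1}\sum_kW_kY_kW_k^\top\preceq I$, and that $\|W_k\|^2\le n/L$ for all $k\le n+1$. Thus $\|w_t\|^2\le n/N=1/\ell$, which proves (W2).

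Finally, summing the updates themselves gives
$$
\sum_tw_tg_t^\top=\frac{\sqrt N}{n}\sum_{k=1}^nW_kY_k=\sqrt N\,\bar cA^{1/2}-\frac{L\sqrt N}{n}W_{n+1}.
$$
The last term has norm at most $\sqrt{L\ell}$, which proves (W3). $\square$

### 4.4 Construction of confidence intervals

**Theorem 2.** *Assume (A)–(D). Let $\mathcal Z_0$ be a nonempty, nonrandom set on which $\|\nabla f(z;\theta_0)\|$ is bounded below by a positive constant. For every $\alpha\in(0,1)$ and $\beta\in[0,1]$,*
$$
\lim_{T\to\infty}\Pr\Big[\,|\hat f(z)-f(z;\theta_0)|\le q_\alpha\hat\sigma(z)\ \text{ for all }z\in\mathcal Z_0\Big]=1-\alpha.
$$

When $\mathcal Z_0$ is a single point, $q_\alpha$ is the usual normal quantile and we obtain a point-wise interval. When $\mathcal Z_0$ is the whole domain, we obtain a location-dependent uniform band. The gradient condition holds on the whole domain for linear and logistic models with an intercept.

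In the setting of Theorem 1(c), the band agrees to first order with the classical sup-$t$ band for independent data. Protection against adaptivity then costs nothing.

### 4.5 Optimality

The lower bound uses a small family of instances. Let $d\ge2$, let $\Theta$ be the unit ball, and take $f(p,x;\theta)=x^\top\theta$ with independent standard normal noise.

For $\kappa_-I\preceq P\preceq\kappa_+I$, *regime $P$* draws $x_t=P^{1/2}\eta_t$, where the $\eta_t$ are independent and uniform on $\{-1,1\}^d$. We use three kinds of design:

- An *i.i.d. design* stays in one regime.
- A *one-switch design* $(P_0,P_1,u)$, with $0<u<1$, uses $P_0$ up to time $uT$ and $P_1$ afterwards. We allow $P_0=P_1$.
- An *adaptive design* decides at time $uT$, by a possibly randomized function of the past, whether to make this switch.

All three satisfy Lemma 3(i) with squared loss.

Consider any procedure that returns an estimate $\hat\theta$ and a covariance $\hat V$. It may be nonlinear or randomized. It may even be told the regime in force in each period, which is the analogue of logged assignment probabilities. Call it *exact* if the following two conditions hold.

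**(E1)** Under each of these designs, for all $v\ne0$ and $\theta_0=h/\sqrt T$ with $h\in\mathbb R^d$ fixed,
$$
v^\top(\hat\theta-\theta_0)/(v^\top\hat Vv)^{1/2}\overset d\to\mathcal N(0,1).
$$

**(E2)** Under each one-switch design with $\theta_0=0$, $T\hat V$ converges in probability to a nonrandom positive definite matrix $V$.

Condition (E1) is normality of the studentized demand prediction at every context, as asserted in Corollary 1 of Wang et al. Condition (E2) asks for a consistent covariance estimate on non-adaptive data.

The inflation over Wald on a one-switch design is $\lambda_{\max}(V\Sigma)$, where $\Sigma=uP_0+(1-u)P_1$. Let $K_{\rm iid}$ be its supremum over i.i.d. designs, and $K_{\rm all}$ its supremum over one-switch designs.

**Theorem 3.** *Every exact procedure satisfies*
$$
K_{\rm iid}\,K_{\rm all}\ge R^2. \tag{4}
$$
*If $K_{\rm iid}=1$, then on every one-switch design*
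$$
V\succeq\Big(u+(1-u)\sqrt{\lambda_{\min}(P_0^{-1}P_1)}\Big)^{-2}P_0^{-1}. \tag{5}
$$
*Algorithm 1 is exact and has $(K_{\rm iid},K_{\rm all})=(R^{1-\beta},R^{1+\beta})$. For $\beta=1$ it attains equality in (5).*

The proof also gives $K_{\rm iid}\ge1$, and clearly $K_{\rm all}\ge K_{\rm iid}$. So the choices $\beta\in[0,1]$ trace the entire Pareto frontier. The choice $\beta=0$ is minimax, with inflation $R$. Among exact procedures that are efficient on i.i.d. data, the choice $\beta=1$ has the smallest covariance on every one-switch design.

*Proof.* Index the i.i.d. design $P_0$ by $j=0$ and the design $(P_0,P_1,u)$ by $j=1$. Let $V_j$ be the limit in (E2), and put $\sigma_j(v)=(v^\top V_jv)^{1/2}$. Write $\Sigma_0=P_0$ and $\Sigma_1=uP_0+(1-u)P_1$. Define
$$
M_T(s)=T^{-1/2}\sum_{t\le sT}x_td_t,\qquad 0\le s\le1.
$$
At $\theta_0=0$, Donsker's theorem gives a continuous Gaussian limit $M$ with independent increments. By (E1) and (E2), $\sqrt T\hat\theta\overset d\to\mathcal N(0,V_j)$.

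First fix a subsequence along which $(\sqrt T\hat\theta,M_T)$ converges jointly to some $(\vartheta,M)$ under design $0$. For any given switch, take a further subsequence along which the same holds under design $1$. Write $\mathbb E_j$ for expectation under the limit law, and set
$$
B_j(s)=\mathbb E_j[M(s)\vartheta^\top].
$$
By Cauchy–Schwarz, $B_j$ is continuous. Also $B_j(0)=0$.

*Step 1: a variance bound.* The log likelihood ratio of $h/\sqrt T$ against $0$ is $h^\top M_T(1)-h^\top\Sigma_jh/2+o_P(1)$. By contiguity, (E2) persists under these alternatives, so $\sqrt T\hat\theta\overset d\to\mathcal N(h,V_j)$ there. Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) says that this limit is the null limit reweighted by the limiting likelihood ratio. Comparing means,
$$
\mathbb E_j\big[\vartheta\exp\{h^\top M(1)-h^\top\Sigma_jh/2\}\big]=h.
$$
Both $\vartheta$ and $M(1)$ have Gaussian marginals, so we may differentiate at $h=0$. This gives $B_j(1)=I$.

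Now project $\vartheta$ in $L^2$ onto the independent vectors $M(s)$ and $M(1)-M(s)$. With $B=B_j(s)$, we obtain
$$
V_j\succeq\frac{B^\top P_0^{-1}B}{s}+\frac{(I-B)^\top P_j^{-1}(I-B)}{1-s}. \tag{6}
$$
For $j=1$ this holds at $s=u$. For $j=0$ it holds at every $s\in[0,1)$, with the first term omitted at $s=0$. In particular, $V_0\succeq P_0^{-1}$.

*Step 2: the past must enter both branches in the same way.* Consider the adaptive design that switches with probability $\pi(M_T(u))$, where $\pi:\mathbb R^d\to[0,1]$ is continuous. By (E1), its $t$-statistic has the same limit law as under design $0$. Thus, for bounded continuous $\psi$,
$$
\mathbb E_0\Big[(1-\pi(M(u)))\,\psi\Big(\frac{v^\top\vartheta}{\sigma_0(v)}\Big)\Big]+\mathbb E_1\Big[\pi(M(u))\,\psi\Big(\frac{v^\top\vartheta}{\sigma_1(v)}\Big)\Big]=\mathbb E_0\,\psi\Big(\frac{v^\top\vartheta}{\sigma_0(v)}\Big).
$$
Since $\pi$ and $\psi$ are arbitrary, the pair $(M(u),\,v^\top\vartheta/\sigma_j(v))$ has the same law for $j=0$ and $j=1$. Taking covariances gives
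$$
\frac{B_0(u)v}{\sigma_0(v)}=\frac{B_1(u)v}{\sigma_1(v)}\qquad\text{for all }v\ne0. \tag{7}
$$

*Step 3: rigidity.* Suppose $B_0(u)\ne0$. Let $b_0^\top$ be a nonzero row of it, and let $b_1^\top$ be the same row of $B_1(u)$. By (7), $b_1^\top v=0$ whenever $b_0^\top v=0$. Hence $b_1=\gamma b_0$ for some scalar $\gamma$. Then (7) gives $\sigma_1(v)=\gamma\sigma_0(v)$ off a hyperplane, and therefore everywhere by continuity. We conclude that
$$
\gamma>0,\qquad V_1=\gamma^2V_0,\qquad B_1(u)=\gamma B_0(u). \tag{8}
$$

*Step 4: proof of (4).* We may assume $K_{\rm all}<\infty$. Choose diagonal regimes whose first two entries are $(\kappa_-,\kappa_+)$ for $P_0$ and $(\kappa_+,\kappa_-)$ for $P_1$. Let
$$
u_0=\inf\{s:B_0(s)\ne0\},\qquad\omega=1-u_0.
$$
By continuity, $B_0(u_0)=0$ and $0<\omega\le1$. Inequality (6) at $s=u_0$ and the definition of $K_{\rm iid}$ give
$$
(V_0)_{11}\ge\frac1{\omega\kappa_-},\qquad (V_0)_{22}\le\frac{K_{\rm iid}}{\kappa_+}.
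$$
Let $u\downarrow u_0$ through points with $B_0(u)\ne0$. Since $V_1\preceq(K_{\rm all}/\kappa_-)I$, the scalar $\gamma$ in (8) stays bounded. Hence $B_1(u)\to0$. Inequality (6) and the definition of $K_{\rm all}$ now give
$$
(V_1)_{22}\ge\frac{1-o(1)}{\omega\kappa_-},\qquad (V_1)_{11}\le\frac{K_{\rm all}}{(1-u)\kappa_+}.
$$
By (8), $(V_0)_{22}(V_1)_{11}=(V_0)_{11}(V_1)_{22}$. Passing to the limit yields
$$
\frac{K_{\rm iid}K_{\rm all}}{\omega\kappa_+^2}\ge\frac1{\omega^2\kappa_-^2}.
$$
Since $\omega\le1$, this proves (4).

*Step 5: proof of (5).* If $K_{\rm iid}=1$, then $V_0=P_0^{-1}$. Because $B_0(1)=I$, the vector $\vartheta-P_0^{-1}M(1)$ has zero covariance under design $0$. Thus $B_0(u)=uI$. Substituting (8) into (6) gives
$$
(1-u)^2P_0^{-1}\succeq(\gamma^{-1}-u)^2P_1^{-1}.
$$
Hence $\gamma^{-1}\le u+(1-u)\lambda_{\min}(P_0^{-1}P_1)^{1/2}$, which is (5).

*Step 6: attainment.* Algorithm 1 satisfies (E1) by Theorem 1(a) and Lemma 3. On a one-switch design, $A\overset p\to P_0^\beta$ and
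$$
\bar c\overset p\to u\,\lambda_{\min}(P_0^{1-\beta})^{1/2}+(1-u)\,\lambda_{\min}(P_0^{-\beta}P_1)^{1/2}.
$$
This gives (E2), and equality in (5) when $\beta=1$. Theorem 1(b) bounds the two inflation factors by $R^{1-\beta}$ and $R^{1+\beta}$. By (4), both bounds are equalities. $\square$

## 5. Conclusion and future directions

One de-biased estimator can give exact point-wise intervals and exact location-dependent bands under unknown adaptive pricing. It can do so with no first-order loss when the information rate settles. Its worst-case variance inflation is then $R^2$. This can be reduced as far as $R$, but only by giving up the same factor on settled data.

Two limitations remain. First, the variance bounds need (D+), so they do not replace results for linear models under logarithmic excitation. Second, Theorem 3 concerns procedures satisfying (E1) and (E2). It does not cover conservative bands, separate estimators for separate targets, or covariance estimates that stay random on non-adaptive data. The frontier for those larger classes is not determined here.

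## Proofs of Statements

### Proof of Lemma 2

For $m\le t\le T$, define
$$
S_t=\sum_{m<s\le t}w_se_s,\qquad D_t=I-\sum_{m<s\le t}w_sw_s^\top,\qquad X_t=\exp\{ia^\top S_t-a^\top D_ta/2\}.
$$
Then $X_m=e^{-\|a\|^2/2}$. Integrating out $\zeta$ gives $\mathbb E[e^{ia^\top Z}\mid\mathcal F_T]=X_T$.

By (W1) and (W2), $D_t$ is $\mathcal F_{t-1}$-measurable and positive semidefinite. With $y_t=a^\top w_t$,
$$
\mathbb E[X_t-X_{t-1}\mid\mathcal F_{t-1}]=e^{ia^\top S_{t-1}-a^\top D_ta/2}\Big(\mathbb E[e^{iy_te_t}\mid\mathcal F_{t-1}]-e^{-y_t^2/2}\Big).
$$
The first factor has modulus at most one. The second is the difference between the characteristic functions of two laws with mean zero, variance one and bounded third absolute moment. Its modulus is therefore at most $C|y_t|^3$. By (W2), $\sum_t|y_t|^3\le\|a\|^3/\sqrt\ell$. Summing over $t$ and conditioning on $\mathcal F_m$ proves (2). $\square$

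### Proof of Lemma 3

(i) For $\tau\in\{m,T\}$, let $F_\tau(\theta)=\tau^{-1}\sum_{t\le\tau}\rho(d_t,z_t;\theta)$, and let $\hat\theta$ minimize it over $\Theta$. At each fixed $\theta$, the Hessian of $F_\tau$ differs from the average of the conditional mean Hessians by an average of bounded martingale differences. This difference is $o_P(1)$. The Lipschitz bound and a finite net make the convergence uniform on $\Theta$.

Thus $\nabla^2F_\tau\succeq(\kappa_0/2)I$ on $\Theta$ with probability tending to one. On that event,
$$
0\ge F_\tau(\hat\theta)-F_\tau(\theta_0)\ge\nabla F_\tau(\theta_0)^\top(\hat\theta-\theta_0)+\frac{\kappa_0}4\|\hat\theta-\theta_0\|^2.
$$
Hence $\|\hat\theta-\theta_0\|\le4\|\nabla F_\tau(\theta_0)\|/\kappa_0=O_P(\tau^{-1/2})$, which proves (C).

By (A) and the excitation condition, the eigenvalues of $\mathbb E[(gg^\top)(z_t;\theta_0)\mid\mathcal H_{t-1}]$ lie in some fixed interval $[\kappa_-,\kappa_+]$ with $\kappa_->0$. Compare each $\Gamma_k$ with the block average of these conditional means. By the Azuma–Hoeffding inequality, the probability that some entry in some block differs by more than $\epsilon$ is at most
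$$
2d^2(n+1)e^{-\epsilon^2\ell/C}\to0.
$$
This proves (D+). Condition (D) follows because $\max_k\|Y_k-\Gamma_k\|=o_P(1)$.

(ii) Put $\Delta_t(\theta)=f(z_t;\theta)-f(z_t;\theta_0)$, and let $s^2$ be the variance proxy. For fixed $\theta$ and $\tau\in\{m,T\}$, the sub-Gaussian exponential supermartingale gives, with probability at least $1-e^{-y}$,
$$
\sum_{t\le\tau}\xi_t\Delta_t(\theta)\le\frac14\sum_{t\le\tau}\Delta_t(\theta)^2+2s^2y.
$$
Apply this with $y=(d+1)\log T$ on a $1/T$-net of $\Theta$ with $O(T^d)$ points. Moving from the net to an arbitrary $\theta$ changes each side by at most $C(1+T^{-1}\sum_{t\le T}|\xi_t|)=O_P(1)$. The least-squares estimate therefore satisfies
$$
\sum_{t\le\tau}\Delta_t(\hat\theta)^2\le2\sum_{t\le\tau}\xi_t\Delta_t(\hat\theta)\le\frac12\sum_{t\le\tau}\Delta_t(\hat\theta)^2+O_P(\log T).
$$
Hence $\|\hat\theta-\theta_0\|^2=O_P(\log T/\Lambda_T)=o_P(T^{-1/2})$. $\square$

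### Proof of Theorem 2

By (A) and (C), uniformly in $z$,
$$
\hat f(z)-f(z;\theta_0)=v(z)^\top(\hat\theta^{\mathsf d}-\theta_0)+o_P(T^{-1/2}).
$$
Since $c_k^2A\preceq Y_k\preceq LI$ for every $k$, we have $\hat V\succeq(LN)^{-1}I$. The gradient condition then implies that $\sqrt T\inf_{z\in\mathcal Z_0}\hat\sigma(z)$ is bounded away from zero with probability tending to one.

Let $a(z)$ be the unit vector (3) associated with $v(z)$, and put $G(y)=\sup_{z\in\mathcal Z_0}|a(z)^\top y|$. Lemma 1 gives
$$
\sup_{z\in\mathcal Z_0}\frac{|\hat f(z)-f(z;\theta_0)|}{\hat\sigma(z)}=G(Z)+o_P(1).
$$

The function $G$ is $\mathcal F_m$-measurable. It belongs to the set $\mathcal G$ of seminorms whose maximum on the unit sphere is one. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact under uniform convergence on the sphere.

For $G\in\mathcal G$ and standard normal $\zeta'$, the variable $G(\zeta')$ is the product of $\|\zeta'\|$ and an independent, almost surely positive factor. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$. Consequently its $(1-\alpha)$-quantile $q(G)$ is continuous in $G$. By construction, $q_\alpha=q(G)$.

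Every subsequence has a further subsequence along which $(G,Z)$ converges in law to some $(G_\infty,Z_\infty)$. For bounded continuous $\varphi$ on $\mathcal G$ and fixed $a$, Lemma 2 gives
$$
\mathbb E[\varphi(G_\infty)e^{ia^\top Z_\infty}]=\mathbb E[\varphi(G_\infty)]\,e^{-\|a\|^2/2}.
$$
So $Z_\infty$ is standard normal and independent of $G_\infty$. It follows that $G_\infty(Z_\infty)-q(G_\infty)$ has no atom at zero and is nonpositive with probability $1-\alpha$. The coverage probability therefore tends to $1-\alpha$ along this subsequence, and hence along the whole sequence. $\square$
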